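\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nonexistence of exact finite recursions for the conditional moments of nonlinear diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursive quasi-maximum likelihood methods obtain the conditional mean and variance of a diffusion by integrating a finite system of ordinary differential equations between observations. We ask when such a system can be exact if it may be nonlinear and have any number of auxiliary variables. We give a criterion, valid in every dimension and for degenerate noise, under which a conditional moment satisfies no algebraic differential equation in time. The conclusion holds for all but countably many noise intensities and almost all initial states, and it applies to the noisy Van der Pol and Lorenz equations. Among scalar equations with additive noise and an analytic drift having a simple zero, only the linear and the radial Ornstein--Uhlenbeck equations escape it. Among scalar polynomial equations that satisfy a mild condition on the zeros of the coefficients, only the Pearson diffusions escape it for both moments. For scalar non-affine polynomial drifts with additive noise, no positive intensity is exceptional.
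\end{abstract}

\section{Introduction}

The quasi-maximum likelihood (QML) estimator of a discretely observed Stochastic Differential Equation (SDE) uses only two features of the transition law, its mean and its variance. The usual proof of consistency requires both to be correct (Bollerslev \& Wooldridge, 1992). They are seldom explicit, and one-step approximations such as those of Kessler (1997) or Shoji \& Ozaki (1998) leave an error that is fixed by the sampling period.

Jimenez (2012) proposed to remove this error by refining the time grid between observations. His convergence theorems assume that the approximate moments tend to the true ones as the stepsize goes to zero. His algorithm, based on Local Linearization (LL), updates a vector of fixed dimension at each step, and so tends to a finite system of ordinary differential equations. This raises a question: for which SDEs can \emph{any} finite system of this kind reproduce the true conditional moments?

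Linear systems are well understood. They are exact when the generator preserves a suitable finite-dimensional space, as happens for Pearson diffusions (Forman \& S{\o}rensen, 2008), polynomial processes (Cuchiero et al., 2012) and the equations treated by Feng et al. (2026). Otherwise the moment equations form an infinite hierarchy, and a nonlinear closure is used as an approximation; see the review by Kuehn (2016). Grima (2015) found nonlinear reaction networks for which one such approximation is exact up to second order. In filtering, Hazewinkel et al. (1983) proved that the cubic sensor has no finite-dimensional filter. Their obstruction is a Lie algebra generated with the help of the observation process, which is absent here.

An infinite hierarchy does not by itself exclude an exact nonlinear system. The $3/2$ model of interest rates has an infinite hierarchy, but it is explicitly solvable (Ahn \& Gao, 1999), and its moments are outputs of a finite polynomial system. To exclude all such systems one has to prove that the moment is a differentially transcendental function of time. We know of no earlier result of this kind for conditional moments of diffusions.

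In this paper such results are proved. Near an equilibrium, the noiseless motion is a series in the exponentials $e^{n\omega t}$. Noise perturbs the exponents, usually by an amount quadratic in $n$, and an algebraic differential equation cannot produce exponents that grow so fast. This last step adapts the argument of Ostrowski (1920) for Dirichlet series. For scalar equations, the cases that remain lead to problems of isochronicity, close to those studied by Chalykh \& Veselov (2005) and Dorignac (2005), which we solve in the form needed here.

Section 2 formulates the problem. Section 3 proves the general criterion, and Section 4 treats scalar equations. Section 5 deals with the two nonlinear test equations of Jimenez (2012), with the Lorenz equation and with the consequences for QML estimation.

\section{Notation and preliminaries}

On a connected open set $\mathcal{D}\subset\R^d$, consider the SDE
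\begin{equation}
dX(t)=f(X(t))\,dt+\sigma\sum_i g_i(X(t))\,dw^i(t),\qquad X(0)=x, \label{sde}
\end{equation}
where the $w^i$ are independent Wiener processes, $\sigma>0$, and $f$ and $a=\sum_i g_ig_i^{\intercal}$ are real analytic. The matrix $a$ may be singular. With $\eps=\sigma^2/2$, the generator is
\[
L=V+\eps A,\qquad V=\sum_j f^j\partial_j,\qquad A=\sum_{j,l}a^{jl}\partial_j\partial_l .
\]
For a polynomial $\varphi$, define the conditional moment and its formal Taylor series by
\[
u(t,x)=\mathbb{E}\,\varphi(X(t)),\qquad U=\sum_{k\ge0}\frac{t^k}{k!}L^k\varphi .
\]
The coefficients of $U$ are analytic in $x$ and polynomial in $\eps$. We write $[z^n]F$ for the coefficient of $z^n$ in a series $F$.

Call $\sigma$ \emph{admissible} if (\ref{sde}) defines a diffusion that stays in $\mathcal{D}$ and, for each $x$, the function $u(\cdot,x)$ is $C^\infty$ on some interval $[0,T)$ with Taylor series $U$. By Dynkin's formula, every $\sigma$ is admissible if $\mathcal{D}=\R^d$, all derivatives of $f$ and $a$ have polynomial growth, and $x\cdot f(x)$ and $\operatorname{tr}a(x)$ are at most $C(1+|x|^2)$.

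\begin{definition}
\label{closure}For given $x$ and $\sigma$, the moment $u(\cdot,x)$ has an exact closure if there are an integer $l$, polynomial maps $F:\R^l\to\R^l$ and $H:\R^l\to\R$, and a solution $s$ of $s'=F(s)$ on an interval $(0,T)$, such that $u(t,x)=H(s(t))$ on $(0,T)$.
\end{definition}

All these objects may depend on $x$ and $\sigma$ in any way, and $s$ may be singular at $t=0$. A system built from $t$, rational operations, roots, exponentials, logarithms and trigonometric functions becomes polynomial when variables are added, provided that its solution avoids the singularities of these functions. So the definition includes the Gaussian, log-normal and cumulant closures of polynomial SDEs, at every order.

Let $Y$ be a differential indeterminate, and let $W_r$ be the Wronskian of all the monomials of degree at most $r$ in $Y,Y',\dots,Y^{(r)}$. These monomials are linearly independent over the constants. Hence $W_r$ is a nonzero differential polynomial with integer coefficients. A function that satisfies a nontrivial algebraic differential equation with constant coefficients, of order and degree at most $r$, is annihilated by $W_r$. Differential polynomials will always act in the variable $t$.

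\begin{definition}
The polynomial $\varphi$ is non-closable if, for every $r$, the series $W_r[U]$ does not vanish identically in $(x,\eps)$.
\end{definition}

The next lemma gives the meaning of this property for the process.

\begin{lemma}
\label{generic}Let $\varphi$ be non-closable. For each admissible $\sigma$ outside a countable set, there is a Lebesgue null set of initial states, countable if $d=1$, outside which $W_r[U]\neq0$ for all $r$ and $u(\cdot,x)$ has no exact closure.

Moreover, let $f$ and $a$ be jointly analytic in $x$ and in a parameter $\theta$ that ranges over a connected open set. If $\varphi$ is non-closable for one $\theta$, then it is non-closable for almost all $\theta$.
\end{lemma}

\begin{proof}
Suppose that $u=H(s)$ as in Definition \ref{closure}. Then $u,u',\dots,u^{(l)}$ are $l+1$ polynomials in the $l$ components of $s$, so they satisfy a nontrivial polynomial relation. Hence $W_r[u]=0$ on $(0,T)$ for some $r$. Taking Taylor series gives $W_r[U]=0$ at this $(x,\eps)$.

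For each $r$, choose a coefficient $w_r(x,\eps)$ of $W_r[U]$ that is not identically zero. It is polynomial in $\eps$, so $w_r(\cdot,\eps)\equiv0$ for only finitely many $\eps$. For any other $\eps$, the zero set of this analytic function is null, and it is countable if $d=1$. Taking the union over $r$ proves the first assertion. For the second, choose $w_r$ to be nonzero at the given parameter. The values of $\theta$ at which $w_r$ vanishes identically in $(x,\eps)$ then form a null set.
\end{proof}

If $f$, $a$ and $\varphi$ are polynomials with rational coefficients, the proof shows that the exceptional $\sigma$ are algebraic numbers.

\section{An obstruction to exact closure}

\subsection{Series of exponentials}

In the following lemma, $Z$ is an indeterminate that does not depend on $t$. Relation (\ref{ostr}) in its proof is of the type found by Ostrowski (1920).

\begin{lemma}
\label{growth}Let $\mathbb{K}$ be a field of characteristic zero, and let
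\[
y=\sum_{n\ge0}b_ne^{\lambda_nt}Z^n\in\mathbb{K}[[t]][[Z]],\qquad b_n,\lambda_n\in\mathbb{K},
\]
with infinitely many $b_n\ne0$. Suppose that there is a real additive map $\ell$ on the group generated by the $\lambda_n$ such that $\rho(n)=\ell(\lambda_n)$ is a polynomial in $n$ of degree $q\ge2$. Then no nonzero differential polynomial with coefficients in $\mathbb{K}$ annihilates $y$.
\end{lemma}

\begin{proof}
Suppose otherwise, and let $P\neq0$ be an annihilator of least total degree $D$. By minimality, the derivatives $P_j=\partial P/\partial Y^{(j)}$ do not all annihilate $y$. Let $m$ be the least order in $Z$ of the series $P_j[y]$, and put $s_j(t)=[Z^m]P_j[y]$. Each $s_j$ is a finite linear combination of exponentials, and some $s_j$ is nonzero.

Let $n>m$, and let $y_{<n}$ be the sum of the terms of $y$ with index less than $n$. We have $P_j[y_{<n}]\equiv P_j[y]$ modulo $Z^n$, and
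\[
0=P[y]\equiv P[y_{<n}]+\sum_jP_j[y_{<n}]\,(y-y_{<n})^{(j)}\pmod{Z^{2n}}.
\]
The coefficient of $Z^{n+m}$ gives
\[
b_ne^{\lambda_nt}\sum_j\lambda_n^js_j(t)=-[Z^{n+m}]P[y_{<n}].
\]
Fix an exponential $e^{\nu t}$ that occurs in some $s_j$. Its coefficient in $\sum_j\lambda^js_j$ is a nonzero polynomial in $\lambda$. The $\lambda_n$ are eventually distinct, so this polynomial is nonzero at $\lambda_n$ for large $n$. Distinct exponentials are linearly independent over $\mathbb{K}$. Therefore, for infinitely many $n$,
\begin{equation}
\lambda_n+\nu=\lambda_{n_1}+\dots+\lambda_{n_p},\qquad p\le D,\quad 0\le n_i<n,\quad \sum_in_i=n+m. \label{ostr}
\end{equation}

Applying $\ell$ gives $\rho(n)=\sum_i\rho(n_i)+O(1)$. We may assume that the leading coefficient $c$ of $\rho$ is positive. Write the largest $n_i$ as $n-v$, with $v\ge1$. Then
\[
cn^q\le c(n-v)^{q-1}(n+m)+O(n^{q-1}),
\]
which forces $v=o(n)$. Consequently $\rho(n)-\rho(n-v)\ge cvn^{q-1}$ for large $n$. The other indices sum to $v+m$, so the same difference is $O(v^q)=o(vn^{q-1})$. This is a contradiction.
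\end{proof}

\subsection{Expansion at an equilibrium}

By an equilibrium we mean a zero of $f$ in $\mathcal{D}$ or, if $f$ and $a$ are polynomials, any zero of $f$ in $\C^d$. In both cases an identity $W_r[U]\equiv0$ remains valid for the formal expansions at that point. Move the equilibrium to the origin. Let $\omega,\omega_2,\dots,\omega_d$ be the eigenvalues of $Df(0)$, and assume that
\begin{equation}
\omega\ne0,\qquad k_2\omega_2+\dots+k_d\omega_d\notin\omega\mathbb{Z}\quad\text{for all integers }k_j\ge0\text{ not all zero}. \label{nr}
\end{equation}
Then $\omega$ is a simple eigenvalue, and no other integer multiple of $\omega$ is an eigenvalue. So the equations
\begin{equation}
\omega zK'(z)=f(K(z)),\qquad \omega z\pi'(z)+Df(K(z))^{\intercal}\pi(z)=\omega\pi(z) \label{curve}
\end{equation}
have formal solutions with $K(0)=0$. They are uniquely determined by the choice of a right eigenvector $K'(0)$ and a left eigenvector $\pi(0)$ for $\omega$. The series $K$ parametrizes an invariant curve of the noiseless equation. Define
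\begin{equation}
\kappa=[z^2]\ \pi(z)^{\intercal}a(K(z))\,\pi(z). \label{kappa}
\end{equation}
Rescaling the eigenvectors multiplies $\kappa$ by a nonzero number. In this section they are normalized by $\pi(0)\cdot K'(0)=1$.

\begin{lemma}
\label{spectral}Assume (\ref{nr}). There is $\zeta\in\C[[x]]$ with $V\zeta=\omega\zeta$ and $\zeta(K(z))=z$. There are also $\psi_n\in\C[[x,\eps]]$ and $\lambda_n,c_n\in\C[[\eps]]$, for $n\ge0$, such that:

(i) $L\psi_n=\lambda_n\psi_n$, and $\psi_n\equiv\zeta^n$, $\lambda_n\equiv n\omega$ modulo $\eps$;

(ii) $c_n(0)=[z^n]\varphi(K(z))$, and $\varphi=\sum_nc_n\psi_n$ if $d=1$;

(iii) if infinitely many $c_n$ are nonzero, and for some $k$ the coefficient $[\eps^k]\lambda_n$ is a polynomial in $n$ of degree at least two, then $\varphi$ is non-closable.
\end{lemma}

\begin{proof}
Give weight $1$ to each $x_j$ and weight $3$ to $\eps$. Let $B_N$ be the quotient of $\C[[x,\eps]]$ by the terms of weight greater than $N$. The operator $L$ is the sum of $(Df(0)x)\cdot\nabla$, which preserves weight, and an operator that raises weight. Hence $L$ acts on the finite-dimensional algebra $B_N$. Its eigenvalues there are $k_1\omega+k_2\omega_2+\dots+k_d\omega_d$, one for each monomial $\eps^jx^k$ of weight at most $N$. The projections on the generalized eigenspaces are compatible as $N$ varies, so they define spectral components in $\C[[x,\eps]]$. They do not lower weight, and they commute with multiplication by $\eps$ and with reduction modulo $\eps$.

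By (\ref{nr}), the multiplicity of $n\omega$ in $B_N$ is the number of $j\ge0$ with $n+3j\le N$. Modulo $\eps$, it is one for $N\ge n$. The case $n=1$ gives $\zeta$ with $V\zeta=\omega\zeta$ and $\nabla\zeta(0)=\pi(0)$, and (\ref{curve}) then gives $\zeta(K(z))=z$.

Let $\psi_n$ be the component of $\zeta^n$ for the eigenvalue $n\omega$. It is congruent to $\zeta^n$ modulo $\eps$, and its lowest weight is $n$. So the elements $\eps^j\psi_n$ with $n+3j\le N$ are independent in $B_N$, and they form a basis of the generalized eigenspace. It follows that every component for $n\omega$ belongs to $\C[[\eps]]\psi_n$. Applied to $L\psi_n$, this proves (i). Define $c_n$ by writing the component of $\varphi$ as $c_n\psi_n$.

The functional $\ell_n(F)=[z^n]F(K(z))$ on $\C[[x]]$ satisfies
\begin{equation}
\ell_n(VF)=n\omega\,\ell_n(F),\qquad \ell_n(\zeta^n)=1. \label{left}
\end{equation}
It therefore vanishes on the other generalized eigenspaces of $V$, and $c_n(0)=\ell_n(\varphi)$. If $d=1$, every eigenvalue has the form $n\omega$. This proves (ii).

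For (iii), suppose that $W_r[U]\equiv0$. Let $\Gamma$ be the additive monoid generated by the eigenvalues of $Df(0)$, and let $\mathcal{E}=\bigoplus_{\gamma\in\Gamma}\C[t]e^{\gamma t}$. Define a linear map $\Pi:\mathcal{E}\to\mathcal{E}[Z]$ that multiplies $\C[t]e^{n\omega t}$ by $Z^n$, for $n\geq0$, and annihilates all the other summands. By (\ref{nr}), the set of annihilated exponents is stable under addition of elements of $\Gamma$. Hence $\Pi$ is a ring homomorphism, and it commutes with $d/dt$.

The image of $U=e^{tL}\varphi$ in $B_N[[t]]$ belongs to $B_N\otimes\mathcal{E}$. The map $\Pi$ sends it to the image of
\[
y=\sum_nc_n\psi_ne^{\lambda_nt}Z^n .
\]
Since $N$ is arbitrary, $W_r[y]=0$. This contradicts Lemma \ref{growth}, applied over the fraction field of $\C[[x,\eps]]$ with $\ell$ equal to the real or the imaginary part of $[\eps^k]$.
\end{proof}

\begin{theorem}
\label{criterion}Suppose that (\ref{nr}) holds at an equilibrium, that $\kappa\ne0$, and that the series $\varphi(K(z))$ is not a polynomial. Then $\varphi$ is non-closable.
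\end{theorem}

\begin{proof}
Infinitely many $c_n$ are nonzero by Lemma \ref{spectral}(ii). Take the coefficient of $\eps$ in $L\psi_n=\lambda_n\psi_n$ and apply $\ell_n$. By (\ref{left}),
\[
[\eps]\lambda_n=\ell_n(A\zeta^n)=n\,[z](A\zeta)(K(z))+n(n-1)\,[z^2](\nabla\zeta^{\intercal}a\nabla\zeta)(K(z)).
\]
Differentiating $V\zeta=\omega\zeta$ shows that $\nabla\zeta(K(z))$ solves the second equation in (\ref{curve}), so it equals $\pi(z)$. Thus $[\eps]\lambda_n$ is quadratic in $n$ with leading coefficient $\kappa$, and Lemma \ref{spectral}(iii) applies.
\end{proof}

The number $\kappa$ depends on three derivatives of $f$ and two of $a$ at one point. The equilibrium need not be stable, and neither ellipticity nor ergodicity is required. The conclusion is not restricted to small noise or to states near the equilibrium, because the expansion only serves to refute an identity in $(x,\eps)$.

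\section{Exact closures of scalar equations}

For $d=1$, condition (\ref{nr}) says that the zero of $f$ is simple, and all the orders of $\lambda_n$ can be used. They are given by a formal version of the quantization rule of Dunham (1932). Let $p\in\C((x))[[E,\eps]]$ be the unique solution, vanishing at $E=\eps=0$, of
\begin{equation}
fp+ap^2+\eps ap'=E . \label{riccati}
\end{equation}
It is obtained by iterating $p\mapsto(E-ap^2-\eps ap')/f$. Write its residue at $x=0$ as
\[
\Res p=\sum_{i\ge1,\ j\ge0}I_{ij}E^i\eps^j,\qquad I_{10}=1/\omega .
\]

\begin{lemma}
\label{residue}Let $d=1$, and let $0$ be a simple zero of $f$.

(i) If infinitely many $c_n$ are nonzero, and $I_{ij}\ne0$ for some $i\ge2$ and $j\geq0$, then $\varphi$ is non-closable.

(ii) If only finitely many $c_n$ are nonzero then, for all large $M$, $L^M\varphi$ is a linear combination of $\varphi,\dots,L^{M-1}\varphi$ over $\C[[\eps]]$.
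\end{lemma}

\begin{proof}
The series $\eps\psi_n'/\psi_n$ solves (\ref{riccati}) with $E=\eps\lambda_n$, so it equals $p$ at this value of $E$. Since $\psi_n=\zeta^n\exp(\eps F)$ with $F\in\C((x))[[\eps]]$, the residue of $\psi_n'/\psi_n$ is $n$. Therefore
\[
n=\sum_{k\ge0}\eps^kI_k(\lambda_n),\qquad I_k(\lambda)=\sum_{i+j=k+1}I_{ij}\lambda^i .
\]
Let $k$ be the least index with $\deg I_k\ge2$. The terms before it add up to $\lambda_n/\vartheta(\eps)$, where $\vartheta$ is independent of $n$ and $\vartheta(0)=\omega$. Hence
\[
\lambda_n=n\vartheta(\eps)-\eps^k\omega I_k(n\omega)+O(\eps^{k+1}),
\]
and (i) follows from Lemma \ref{spectral}(iii). In case (ii), a finite product of the operators $L-\lambda_n$ annihilates $\varphi=\sum c_n\psi_n$.
\end{proof}

\subsection{Polynomial coefficients}

\begin{theorem}
\label{pearson}Let $d=1$, and let $f$ and $a\neq0$ be polynomials. Suppose that $f$ has a simple complex zero, and that $G=f^2/a$ is finite at every complex zero of $f$. If $\deg f\ge2$, every non-constant polynomial is non-closable. If $\deg f=1$ and $\deg a\ge3$, every polynomial of degree at least two is non-closable.
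\end{theorem}

\begin{proof}
Put $q=\max(\deg f-1,\deg a-2)\ge1$. For $j\ge2$, the coefficient of $x^{j+q}$ in $Lx^j$ is $j[x^{q+1}]f+\eps j(j-1)[x^{q+2}]a$, which is nonzero in $\C[\eps]$. Also $Lx=f$. In both cases of the theorem, the degrees of $L^M\varphi$ therefore increase strictly. By Lemma \ref{residue}(ii), infinitely many $c_n$ are nonzero.

Solving (\ref{riccati}) at $\eps=0$ shows that $I_{k+1,0}$ is a nonzero multiple of $\Res\,(a^k/f^{2k+1})$. By Lemma \ref{residue}(i), it is enough to refute the statement
\begin{equation}
\Res\,(G^{-k}/f)=0\qquad\text{for all }k\ge1. \label{iso}
\end{equation}
If $G(0)\neq0$, the residue for $k=1$ is $1/(\omega G(0))\ne0$. So assume that $G(0)=0$ and that (\ref{iso}) holds.

Let $x_i(v)$ be the solutions of $G(x)=v$ that tend to $0$ with $v$. The function
\[
\Phi(v)=\sum_i\frac{x_i'(v)}{f(x_i(v))}
\]
is single-valued and holomorphic on a punctured disc. A change of variable in the contour integral gives $\Res_{v=0}v^{-k}\Phi=\Res\,(G^{-k}/f)$ for every integer $k$. The right side is $0$ for $k<0$, is $1/\omega$ for $k=0$, and is $0$ for $k>0$ by (\ref{iso}). Hence $\Phi(v)=1/(\omega v)$.

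Continue the $x_i$ along an open ray from $0$ that avoids the critical values of $G$ and its values at $\infty$ and at the zeros of $f$. As $v\to\infty$, each $x_i(v)$ tends to a pole of $G$ on the Riemann sphere. The form $dx/f$ is holomorphic at each such pole. For a finite pole this is the hypothesis. At $\infty$ the form is holomorphic if $\deg f\ge2$, while in the other case $G(\infty)=0$. Therefore $\int^{\infty}\Phi(v)\,dv$ converges along the ray, which contradicts $\Phi(v)=1/(\omega v)$.
\end{proof}

The remaining equations, with $\deg f=1$ and $\deg a\le2$, are Pearson diffusions, whose first two moments solve a linear system. The condition on $G$ holds if $f$ and $a$ have no common zero, and also if $a$ has no zero of multiplicity above two. Thus the theorem covers the stochastic logistic and Ginzburg--Landau equations.

\subsection{Additive noise and analytic drift}

\begin{theorem}
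\label{additive}Let $d=1$ and $a=1$, and let $f$ be real analytic with a simple zero in $\mathcal{D}$. Then $\varphi(x)=x$ is non-closable unless, for some constants $b,\gamma,x_0$,
\begin{equation}
f(x)=b(x-x_0)+\frac{\gamma}{x-x_0}. \label{radial}
\end{equation}
In particular, if $\mathcal{D}=\R$, the only exceptions are the affine drifts.
\end{theorem}

\begin{proof}
Put the zero at the origin. Adding a constant to $\varphi$ does not change $c_n$ for $n\ge1$. Assume that $f$ is not affine.

We first show that infinitely many $c_n$ are nonzero. By Lemma \ref{spectral}(ii), we may suppose that $K$ is a polynomial. Its degree is at least two, because $f$ is not affine. So $K'$ has a root $z_0\ne0$, of multiplicity $m\ge1$. In the coordinate $z$ defined by $x=K(z)$,
\[
L=\omega z\frac{d}{dz}+\eps\Big(\frac1{K'}\frac d{dz}\Big)^2
\]
acts on $\C(z)[\eps]$. If a function has order $j\notin\{0,m+1\}$ at $z_0$, its image has order $j-2m-2$. Now $L\varphi=\omega zK'$ has order $m$. So $L^2\varphi,L^3\varphi,\dots$ have poles of strictly increasing order at $z_0$, and Lemma \ref{residue}(ii) gives the claim.

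By Lemma \ref{residue}(i), it remains to derive (\ref{radial}) from the assumption that $I_{ij}=0$ for all $i\ge2$. We use $j=0,2,4$. Write $p=\sum_j\eps^jp_j$ and $S=2p_0+f=f(1+4E/f^2)^{1/2}$. Then
\[
p_0(p_0+f)=E,\qquad S'=\frac{ff'}S,\qquad Sp_j+\sum_{0<i<j}p_ip_{j-i}+p_{j-1}'=0\quad(j\ge1).
\]
Thus $p_1=f'p_0/S^2$ and $2p_1/S+S'/S^2=f'/S^2$. Integration by parts gives
\begin{align*}
\Res p_2&=-\Res\Big(\frac{p_1^2}S+\frac{p_1S'}{S^2}\Big)=-E\Res\frac{f'^2}{S^5},\\
\Res p_4&=-\Res\Big(\frac{p_2^2}S+\frac{f'p_3}{S^2}\Big)
=-\Res\Big(\frac{p_2^2}S-\frac{2f'p_1p_2}{S^3}+\Big(\frac{f'}{S^3}\Big)'p_2\Big).
\end{align*}
Here $p_2=-f''p_0/S^3+f'^2G_0(f,E)$ for some series $G_0$. The coefficient of $f''^2$ in the last expression is therefore $p_0(S-p_0)/S^7=E/S^7$. The other terms have the form $f'^2f''G_1(f,E)+f'^4G_2(f,E)$, and $f'^2f''G_1$ has the same residue as $-f'^4\partial_fG_1/3$. If $f$ and its derivatives are given degree one and $E$ degree two, all the terms have degree $-3$. So, for some constants $\beta_i$,
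\[
\Res p_4=E\Res\frac{f''^2}{S^7}+\sum_i\beta_iE^i\Res\frac{f'^4}{f^{7+2i}} .
\]

Take $v=f(x)$ as the coordinate and write $f'(x)=\eta(v)$. Then $dx=dv/\eta$ and $f''=\eta\eta'$. The binomial expansions of the powers of $S$ give, with $*$ denoting nonzero constants,
\[
I_{i0}=*\,[v^{2i-2}]\frac1\eta,\qquad I_{i2}=*\,[v^{2i+2}]\eta,\qquad
I_{i4}=*\,[v^{2i+4}]\eta\eta'^2+\beta_i[v^{2i+6}]\eta^3 .
\]
Write $\eta=\omega(P+Q)$ with $P$ even and $Q$ odd. The vanishing of $I_{i0}$ for $i\geq2$ says that the even part of $1/\eta$ is constant. Together with the vanishing of $I_{i2}$, this gives
\[
Q^2=P^2-P,\qquad P=1+e_1v^2+e_2v^4 .
\]
So the even part of $\eta^3$, which is $\omega^3(P^3+3PQ^2)$, is a polynomial. Since $I_{i4}=0$, the even part of $\eta\eta'^2$ is a polynomial too. As $f$ is not affine, $P\not\equiv1$, and this even part equals
\[
\omega^3\Big(PP'^2+P'(Q^2)'+\frac{(2P-1)^2P'^2}{4(P-1)}\Big).
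\]
If $e_1e_2\neq0$, then $P-1$ has a simple zero, at which this function has a pole. The case $e_1=0\neq e_2$ is also impossible, because the square of an odd series cannot have order four. Hence $e_2=0$ and, with $c=Q'(0)\ne0$,
\[
\eta(v)=\omega\big(1+c^2v^2+cv\sqrt{1+c^2v^2}\big).
\]
The unique solution of $f'=\eta(f)$ with $f(0)=0$ is $f=\frac\omega2\big(x-x_0-x_0^2/(x-x_0)\big)$, where $x_0=1/(\omega c)$.
\end{proof}

The residues of $p_2$ and $p_4$ are the supersymmetric WKB corrections of Adhikari et al. (1988). The separation into even and odd parts is standard for isochronous potentials; see Dorignac (2005).

The exceptions in these theorems do occur. On $(0,\infty)$, consider
\[
L=bx\partial+x^q(\gamma x\partial+\eps x^2\partial^2).
\]
For $q=-2$ this is the radial Ornstein--Uhlenbeck equation (\ref{radial}). For $q=1$ it is the $3/2$ model, in which $G$ has a pole at the equilibrium $0$. For admissible $\sigma$, scaling and a deterministic time change give
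\[
\mathbb{E}X(t)^j=e^{jbt}x^jF(\xi),\qquad \xi=x^q\int_0^te^{qbs}ds .
\]
The backward equation becomes $F'=(\gamma\Theta+\eps\Theta(\Theta-1))F$, where $\Theta=j+q\xi\,d/d\xi$. So $e^{\pm bt}$, $\xi^{\pm1}$, $F(\xi)$ and $F'(\xi)$ solve a polynomial system, which is an exact closure.

The countable set in Lemma \ref{generic} can be infinite. Let $f=\tanh$ and $a=1$, so that $x$ is non-closable by Theorem \ref{additive}. For odd $k$, $Lf^k$ is an odd polynomial in $f$ of degree at most $k+2$, in which $f^{k+2}$ has coefficient $k(\eps(k+1)-1)$. If $\sigma^2=1/m$ with $m$ a positive integer, $L$ therefore preserves the span of $x,f,f^3,\dots,f^{2m-1}$, and the mean has an exact closure.

\subsection{Additive noise of arbitrary intensity}

Let $a=1$ and let $f$ be a non-affine polynomial. The equation is non-explosive exactly when $f$ has odd degree $m\ge3$ and a negative leading coefficient, which we now assume. Fix any $\sigma>0$ and put $b=f/(2\eps)$.

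The generator is self-adjoint in $L^2(e^{2\int b}dx)$, and its spectrum consists of simple eigenvalues $0=\lambda_0>\lambda_1>\cdots$ that tend to $-\infty$. In this subsection, $\lambda_n$ and $\psi_n$ denote these eigenvalues and the orthonormal eigenfunctions. The functions $y_n=e^{\int b}\psi_n$ are entire and satisfy
\begin{equation}
y''=Q_ny,\qquad Q_n=b^2+b'+\lambda_n/\eps . \label{schr}
\end{equation}
The next lemma uses standard Picard--Vessiot theory (van der Put \& Singer, 2003), in the manner of Kolchin (1968).

\begin{lemma}
\label{galois}The field $\C(\psi_1,\psi_2,\dots)$ has infinite transcendence degree over $\C$.
\end{lemma}

\begin{proof}
Let $\mathcal{G}\subset SL_2(\C)^s$ be the differential Galois group over $\C(x)$ of the equations (\ref{schr}) for $n=1,\dots,s$. It is connected, because all the solutions are entire and an algebraic function that is meromorphic on $\C$ is rational.

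Suppose that the projection of $\mathcal{G}$ on the $n$th factor is not onto. Its image is then connected and solvable, so it preserves a line. Hence some solution has a rational logarithmic derivative. Being entire, it has the form $Pe^{B}$ with polynomials $P\ne0$ and $B$. Substitution in (\ref{schr}) gives $\deg B'=m$ and $\deg(B'^2-b^2)<m$, so $B'=\pm b$. The two signs give
\[
P''+2bP'=(\lambda_n/\eps)P\qquad\text{or}\qquad P''-2(bP)'=(\lambda_n/\eps)P .
\]
Both are impossible by comparison of degrees, since $m\ge3$ and $\lambda_n\ne0$.

Suppose next that the projection on two factors $n\ne k$ is not onto. By Goursat's lemma, its Lie algebra is the graph of an automorphism of $\mathfrak{sl}_2$, and such an automorphism is inner. So there is a $\mathcal{G}$-equivariant isomorphism between the two solution spaces. By Cramer's rule it has the form $y\mapsto Py'+Ry$. The functions $P$ and $R$ are entire and $\mathcal{G}$-invariant, hence polynomials. With the nonzero constant $\Delta=Q_k-Q_n$, substitution gives
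\[
P''+2R'=\Delta P,\qquad R''+2P'Q_n+PQ_n'=\Delta R .
\]
If $P=0$ then $R=0$, which is excluded. Otherwise the first equation gives $\deg R\le\deg P+1$. But $2P'Q_n+PQ_n'$ has degree $\deg P+2m-1$, which contradicts the second.

A subalgebra of a finite sum of simple Lie algebras that projects onto each pair of summands is the whole sum (Ribet, 1976). Thus $\mathcal{G}=SL_2(\C)^s$. In particular, $\mathcal{G}$ rescales $y_1,\dots,y_s$ independently, so these functions are algebraically independent. Since $y_n=e^{\int b}\psi_n$, the field $\C(\psi_1,\dots,\psi_s)$ has transcendence degree at least $s-1$.
\end{proof}

\begin{theorem}
\label{every}Let $d=1$ and $a=1$, and let $f$ be a polynomial of odd degree at least three with negative leading coefficient. Let $\varphi$ be a non-constant polynomial. For every $\sigma>0$ and all $x$ outside a countable set, $u(\cdot,x)$ satisfies no algebraic differential equation with constant coefficients on any interval of positive times. In particular, it has no exact closure.
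\end{theorem}

\begin{proof}
Expand $\varphi=\sum c_n\psi_n$ in $L^2$. Infinitely many $c_n$ are nonzero, because the degrees of $L^M\varphi$ increase strictly. For $t>0$,
\[
u(t,x)=\sum_nc_n\psi_n(x)e^{\lambda_nt}.
\]
This series and its time derivatives converge absolutely, by the Cauchy--Schwarz inequality and the finiteness of the diagonal kernel $\sum\psi_n(x)^2e^{\lambda_nt}$.

Suppose that the assertion fails for uncountably many $x$. By analyticity in $t$, there is one $r$ such that $W_r[u(\cdot,x)]=0$ on $(0,\infty)$ for uncountably many $x$. The left side is a Dirichlet series whose exponents have no finite accumulation point. Its coefficients are entire in $x$ and vanish at all these $x$, so they vanish identically. Therefore $W_r[u]=0$ in the integral domain of formal Dirichlet series with exponents in the monoid generated by the $\lambda_n$ and coefficients in the field $\mathcal{M}$ of meromorphic functions on $\C$.

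Let $P\in\C[Y,\dots,Y^{(s)}]$ be a nonzero annihilator of $u$ of least degree. Then the series $P_j[u]$, with $P_j=\partial P/\partial Y^{(j)}$, are not all zero. The proof of Lemma \ref{galois} applies to any infinite set of positive indices. So we can choose algebraically independent $\psi_{n_0},\dots,\psi_{n_s}$ with all $c_{n_i}\neq0$. There are $\C$-linear derivations $D_0,\dots,D_s$ of $\mathcal{M}$ with $D_i\psi_{n_j}=\delta_{ij}$. Acting on coefficients, they commute with $d/dt$, and so
\[
\sum_{j=0}^sP_j[u]\,(D_iu)^{(j)}=0,\qquad i=0,\dots,s .
\]
Hence the Wronskian of $D_0u,\dots,D_su$ vanishes. But these series are linearly independent over $\mathcal{M}$, as their coefficients at the $e^{\lambda_{n_j}t}$ show. Their span has a basis with distinct leading exponents. The Wronskian of that basis has a nonzero leading term, by Vandermonde's formula. This is a contradiction.
\end{proof}

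No simple zero is required here, so the theorem includes $dX=-X^3dt+\sigma\,dw$.

\section{Applications}

\subsection{Test equations}

The first two equations below are Examples 3 and 4 of Jimenez (2012), where $\alpha=1/2$ and $\alpha=1$, respectively. For all three, every $\sigma$ is admissible.

\textbf{Example 1.} Van der Pol oscillator with random input, for $|\alpha|<1$:
\[
dX_1=X_2\,dt,\qquad dX_2=((1-X_1^2)X_2-X_1+\alpha)\,dt+\sigma\,dw .
\]

\textbf{Example 2.} Van der Pol oscillator with random frequency, for $\alpha>1/4$:
\[
dX_1=X_2\,dt,\qquad dX_2=((1-X_1^2)X_2-\alpha X_1)\,dt+\sigma X_1\,dw .
\]

\textbf{Example 3.} Lorenz equation with additive noise:
\[
f=(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-bx_3),\qquad b=8/3,
\]
with a constant matrix $a=\operatorname{diag}(a_1,a_2,a_3)\ne0$, $a_j\ge0$.

\begin{theorem}
\label{examples}In each of these examples, every coordinate $x_j$ is non-closable.
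\end{theorem}

\begin{proof}
We check the hypotheses of Theorem \ref{criterion}. A dot denotes $\omega z\,d/dz$.

In Example 1, use the equilibrium $(\alpha,0)$ and put $c=1-\alpha^2\in(0,1]$. The eigenvalues $\omega,\bar\omega$ solve $\omega^2-c\omega+1=0$. Their ratio is not real, so (\ref{nr}) holds. In centred coordinates $K=(y,\dot y)$, and with $\xi=\pi_2/z$ the equations (\ref{curve}) give
\[
\ddot y-c\dot y+y=-(2\alpha y+y^2)\dot y,\qquad \ddot\xi+c\dot\xi+\xi=(2\alpha y+y^2)\dot\xi .
\]
The series $y$ is not a polynomial, since the leading term of $y^2\dot y$ could not cancel. Hence $\dot y$ is not a polynomial either. Substituting $y=z+kz^2+\cdots$ and $\xi=z^{-1}+r_1+r_2z+\cdots$ gives
\[
k=-\frac{2\alpha}{2\omega-\bar\omega},\qquad r_1=-2\alpha\omega,\qquad r_2=-\frac{1+2\alpha k}{2c}.
\]
Thus
\[
c\kappa=c(r_1^2+2r_2)=-1+4\alpha^2\Big(c\omega^2+\frac1{2\omega-\bar\omega}\Big).
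\]
The real part of the last bracket is $c\,(c^2/2-1+1/(18-4c^2))$, which is negative. So $\kappa\ne0$.

In Example 2, use the origin, where $\omega^2-\omega+\alpha=0$. Condition (\ref{nr}) holds, and the components of $K$ are not polynomials, for the same reasons as before. With $K'(0)=(1,\omega)$ and $\pi(0)=(-\bar\omega,1)$, we get $\kappa=[z^2]K_1^2\pi_2^2=1$.

In Example 3, use the origin and $\omega=(-11+\sqrt{1201})/2$. The other eigenvalues are $-11-\omega$ and $-b$. Since $\omega$ is irrational, a violation of (\ref{nr}) would give $11k_2+bk_3=0$, which is impossible. Put $c=1+\omega/10$, $c'=(1+\omega)/10$ and $k=c/(2\omega+b)$. Up to terms of order $z^3$, the solutions of (\ref{curve}) are
\[
K=(z,\ cz,\ kz^2),\qquad \pi=(c'+r_1z^2,\ 1+r_2z^2,\ -z/b),
\]
where $(\omega-10)r_1+28r_2=k+c/b$ and $10r_1+(\omega-1)r_2=1/b$. Using $(\omega+1)(\omega+10)=280$, we obtain
\[
22\omega r_1=2c/b-(\omega-1)k>0,\qquad 22\omega r_2=20/b+10k>0,
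\]
the first inequality because $(\omega-1)k<c/2$. Hence $\kappa=2a_1c'r_1+2a_2r_2+a_3/b^2>0$. Finally, $K$ is the analytic parametrization of the unstable manifold of the origin, and the flow extends it to all real $z$. Forward orbits of the Lorenz flow are bounded, so $K$ is bounded on $\R$. Its components are not constant, so they are not polynomials.
\end{proof}

The same behaviour is typical in every dimension. Fix $m\geq2$ and let $a$ be the identity matrix. For the drift $f^j=x_j-x_j^m$, every coordinate is non-closable by Theorem \ref{pearson}. By Lemma \ref{generic}, this is then true for almost every polynomial drift of degree at most $m$.

\subsection{Consequences for quasi-maximum likelihood}

\begin{corollary}
\label{qml}Let a coordinate be non-closable, let $\sigma$ and $x$ be outside the exceptional sets of Lemma \ref{generic}, and let $\mu(\delta)$ be the conditional mean of that coordinate at lag $\delta$. Suppose that the approximations $\mu_h$ given by a recursion of stepsize $h$ converge, as $h\to0$, to an output $\widetilde\mu$ of a finite polynomial system, and that $\widetilde\mu$ is $C^\infty$ on some $[0,T)$. Then there are an integer $k\ge0$ and $C\neq0$ such that
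\[
\mu(\delta)-\lim_{h\to0}\mu_h(\delta)=C\delta^k+O(\delta^{k+1})\qquad\text{as }\delta\to0 .
\]
\end{corollary}

\begin{proof}
Some $W_r$ annihilates the Taylor series of $\widetilde\mu$, and none annihilates that of $\mu$. So the two series differ.
\end{proof}

Thus, at every sufficiently small sampling period, the limiting prediction errors have a nonzero conditional mean. In a scalar model with parameter $\theta$ and limiting variance $\widetilde\Sigma$, the gradient of one term of the limiting QML contrast has conditional expectation
\[
-2\,\frac{\mu-\widetilde\mu}{\widetilde\Sigma}\,\nabla_\theta\widetilde\mu
+\frac{\widetilde\Sigma-\Sigma-(\mu-\widetilde\mu)^2}{\widetilde\Sigma^2}\,\nabla_\theta\widetilde\Sigma
\]
at the true parameter, where $\Sigma$ is the true conditional variance. If the two gradients are linearly independent, this is nonzero, and the quasi-score is not a martingale.

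For the LL formulas in Section 4 of Jimenez (2012), the discrepancy can be seen directly. For either order $\beta=1,2$, the equation is linearized about the current mean, and the update is $m_{n+1}=m_n+hf(m_n)+O(h^2)$. The limit is the solution $m(t)$ of the noiseless equation. In Example 1 we have $L^kx_2=V^kx_2$ for $k\le2$ and $L^3x_2-V^3x_2=-2\sigma^2x_1$. Hence
\[
\mathbb{E}X_2(\delta)-m_2(\delta)=-\tfrac13\sigma^2x_1\delta^3+O(\delta^4).
\]
For a scalar equation with $a=1$, the difference is $\frac14\sigma^2f''(x)\delta^2+O(\delta^3)$, also when $f$ is globally Lipschitz. So these formulas do not in general satisfy the weak convergence hypothesis of that paper. Corollary \ref{qml} shows that, for non-closable equations, adding finitely many variables cannot repair this.

\section{Conclusions}

Exact finite recursions for conditional moments are exceptional, even when they may be nonlinear and of any dimension. For generic noise intensity, and within the scalar classes of Theorems \ref{pearson} and \ref{additive}, they exist for both the mean and the variance only for the Pearson and the radial Ornstein--Uhlenbeck diffusions. In any dimension they can be excluded by Theorem \ref{criterion}, as was done for the Van der Pol and Lorenz equations. For such equations, a convergent QML approximation cannot come from refining the stepsize of one fixed polynomial system. The system itself must be refined too, or replaced by a method such as simulation.

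Three limits of the results should be noted. Outside Theorem \ref{every}, the countable set of exceptional intensities has not been determined; in particular, the values $\sigma=0.75$ and $\sigma=1$ used by Jimenez (2012) are not decided. The scalar polynomial equations that violate the hypotheses of Theorem \ref{pearson} have not been classified. Finally, the size of the asymptotic bias caused by an inexact closure depends on the parametric model and has not been studied here.

\bigskip
\noindent\textbf{References}
\medskip

\textbf{Adhikari R., Dutt R., Khare A. and Sukhatme U.P.} (1988) Higher-order WKB approximations in supersymmetric quantum mechanics, Phys. Rev. A, 38, 1679-1686.

\textbf{Ahn D.-H. and Gao B.} (1999) A parametric nonlinear model of term structure dynamics, Rev. Financial Studies, 12, 721-762.

\textbf{Bollerslev T. and Wooldridge J.M.} (1992) Quasi-maximum likelihood estimation and inference in dynamic models with time-varying covariances, Econom. Rev., 11, 143-172.

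\textbf{Chalykh O.A. and Veselov A.P.} (2005) A remark on rational isochronous potentials, J. Nonlinear Math. Phys., 12, suppl. 1. arXiv:math-ph/0409062.

\textbf{Cuchiero C., Keller-Ressel M. and Teichmann J.} (2012) Polynomial processes and their applications to mathematical finance, Finance Stoch., 16, 711-740.

\textbf{Dorignac J.} (2005) On the quantum spectrum of isochronous potentials, J. Phys. A, 38. arXiv:quant-ph/0504074.

\textbf{Dunham J.L.} (1932) The Wentzel-Brillouin-Kramers method of solving the wave equation, Phys. Rev., 41, 713-720.

\textbf{Feng S., An J., Zhan N. and Xu F.} (2026) Exact moment estimation of stochastic differential dynamics. arXiv:2603.02696.

\textbf{Forman J.L. and S{\o}rensen M.} (2008) The Pearson diffusions: a class of statistically tractable diffusion processes, Scand. J. Statist., 35, 438-465.

\textbf{Grima R.} (2015) The linear-noise approximation and the chemical master equation exactly agree up to second-order moments for a class of chemical systems. arXiv:1509.00612.

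\textbf{Hazewinkel M., Marcus S.I. and Sussmann H.J.} (1983) Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem, Systems \& Control Letters, 3, 331-340.

\textbf{Jimenez J.C.} (2012) Approximate discrete-time schemes for the estimation of diffusion processes from complete observations. arXiv:1212.1788.

\textbf{Kessler M.} (1997) Estimation of an ergodic diffusion from discrete observations, Scand. J. Statist., 24, 211-229.

\textbf{Kolchin E.R.} (1968) Algebraic groups and algebraic dependence, Amer. J. Math., 90, 1151-1164.

\textbf{Kuehn C.} (2016) Moment closure: a brief review. In Control of Self-Organizing Nonlinear Systems, Springer. arXiv:1505.02190.

\textbf{Ostrowski A.} (1920) \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen, Math. Z., 8, 241-298.

\textbf{Ribet K.A.} (1976) Galois action on division points of Abelian varieties with real multiplications, Amer. J. Math., 98, 751-804.

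\textbf{Shoji I. and Ozaki T.} (1998) A statistical method of estimation and simulation for systems of stochastic differential equations, Biometrika, 85, 240-243.

\textbf{van der Put M. and Singer M.F.} (2003) Galois Theory of Linear Differential Equations, Springer.

\end{document}
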